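# Unit-Free Scalarizations for Optimal Hypervolume Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The fraction of the hypervolume that a set of solutions captures does not depend on the units of the $k$ objectives. The linear, Chebyshev and hypervolume scalarizations do depend on them. We ask whether concave scalarizations, drawn before the problem is seen, can ignore units and still be optimal, and we show that they can.

For convex problems, we prove that the maximizer of $\sum_i\lambda_i\ln y_i$, with $\lambda$ uniform on the simplex, dominates $\alpha$ times any given feasible point with probability at least $(1-\alpha)^{k-1}$. This determines the worst-case relative hypervolume regret of $T$ such maximizers exactly, and flat frontiers are the only worst cases. For every $T$ and $k\ge3$, this regret is within a factor $k/(k-2)$ of what any algorithm can guarantee. For small regret, the hypervolume scalarization needs $(\Theta(\log k))^{k-1}$ times as many optimizations, even with normalized objectives and the best weight distribution.

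For arbitrary frontiers, we construct a concave, unit-free random scalarization with the optimal rate $T^{-1/(k-1)}$.

## 1 Introduction

A multiobjective problem may trade seconds against dollars and accuracy, and its objectives rarely share a scale. Rescaling one objective multiplies every hypervolume by the same constant, so the hypervolume indicator is unaffected by this. The methods used to maximize it are affected.

**Random Scalarizations.** A simple parallel method draws $T$ scalarizations independently and maximizes each of them [16]. The hypervolume scalarization of Golovin and Zhang [8] selects a Pareto point in a random direction. Zhang [18] bounded the hypervolume regret of its maximizers by $O(T^{-1/(k+1)})$ and proved a lower bound of $\Omega(T^{-1/(k-1)})$ for all algorithms. The upper bound hides a dependence on $k$ and on upper and lower bounds for the objectives. Some such dependence is unavoidable, since directions that are uniform in one system of units concentrate near a coordinate hyperplane in another.

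**Convex Frontiers.** Linear scalarizations support every point of a convex frontier, but evenly spread weights need not give evenly spread points [5]. The experiments in [18] show the resulting loss of hypervolume and attribute it to using a fixed weight distribution on a frontier of uneven curvature. One response is to steer the weights by the geometry of the frontier [12]. We look for a fixed distribution for which units are irrelevant and no curvature is worse than a flat frontier.

**Scale Invariance.** The weighted product $\prod_i y_i^{\lambda_i}$ is the classical scale-invariant objective of bargaining theory [13]. Scale invariance also motivates methods in multi-task learning [3, 15]. Multiplicative approximation of whole frontiers goes back at least to [17], and [11] studies which families of scalarizations achieve it. Once the ranges are known, the exponent $1/(k-1)$ can be obtained from a grid. We know of no earlier finite-sample hypervolume guarantee for randomly weighted products, or for concave scalarizations chosen with no information about scale.

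### 1.1 Our Contributions

**Exact Regret on Convex Problems.** Our main result is an inequality for the weighted product under uniformly random weights. It reduces every convex problem to the flat one.

**Theorem 1** (Informal Restatement of Theorems 5 and 7). *On any convex problem, $T$ maximizers of randomly weighted products miss an expected fraction at most*
$$R_k(T)=\int_0^1 kr^{k-1}\bigl(1-(1-r)^{k-1}\bigr)^T\,dr\ \le\ k\,T^{-\frac1{k-1}}$$
*of the hypervolume. Equality with $R_k(T)$ holds exactly when the dominated region is a simplex. There, every set of $T$ points misses a fraction at least $(1-2/k)R_k(T)$.*

**Arbitrary Frontiers.** Products can miss parts of a non-convex frontier forever. We avoid this by asking only that the *distribution* of the scalarization be independent of units.

**Theorem 2** (Informal Restatement of Theorem 9). *There is a unit-free distribution over concave, separable scalarizations whose expected hypervolume regret on every frontier is $O(k^3m_1\cdots m_k\,T^{-1/(k-1)})$, where the $m_i$ are the unknown ranges of the objectives.*

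In summary, we:

- Prove a sharp domination inequality for random weighted products, and derive their exact worst-case regret.
- Show that the resulting leading constant is the best possible for independent sampling.
- Show that hypervolume and Chebyshev scalarizations lose a factor $\Theta(\log k)$ in regret, even after normalization by the ranges.
- Attain the optimal rate in $T$ on all frontiers with no knowledge of scale, and give a unit-free bound for linear bandits.

## 2 Problem Setting and Notation

We use the white-box setting of [18], in which scalarizations are maximized exactly. Throughout, $k\ge2$, $n=k-1$ and $\tau=T^{-1/n}$. The letters $c,C$ denote positive absolute constants. Vector inequalities, quotients and the product $\circ$ are coordinatewise, and $|\cdot|$ is volume. We write
$$S=\Bigl\{x\ge0:\sum_ix_i\le1\Bigr\},\qquad \Delta=\Bigl\{x\ge0:\sum_ix_i=1\Bigr\}.$$

Translate the reference point to $0$. The attainable set $\mathcal Y\subset\mathbb R^k$ is compact and contains a point $y>0$. Its dominated region is
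$$D=\{x\ge0:\ x\le y\text{ for some }y\in\mathcal Y\},$$
and $\mathcal{HV}(\mathcal Y)=|D|$. The ranges are $m_i=\max_{x\in D}x_i$. For $x\ge0$, let $\|x\|_D=\min\{r\ge0:x\in rD\}$.

The problem is *convex* if $D$ is convex, as it is for concave objectives on a convex domain. It is *flat* if $D=m\circ S$. The *relative regret* of $\mathbf Y_T=\{Y_1,\dots,Y_T\}\subseteq\mathcal Y$ is
$$\operatorname{Reg}(\mathbf Y_T)=1-\mathcal{HV}(\mathbf Y_T)/|D|.$$

### 2.1 Unit-Free Scalarizations

The linear, Chebyshev and hypervolume scalarizations with weight $\lambda>0$ rank points by $\lambda^\top y$, $\min_i\lambda_iy_i$ and $\min_iy_i/\lambda_i$, respectively.

**Definition 3.** A random scalarization $s$ is **unit-free** if the ranking of points by $y\mapsto s(w\circ y)$ has the same distribution for every vector $w>0$.

For a random scalarization, let $\pi(x)$ be the probability that all of its maximizers over $\mathcal Y$ are at least $x$. If $\mathbf Y_T$ consists of maximizers of $T$ independent copies, Fubini's theorem gives the standard coverage bound (see, for example, [9])
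$$\mathbb E\operatorname{Reg}(\mathbf Y_T)\le\frac1{|D|}\int_D(1-\pi(x))^T\,dx. \tag{1}$$
Equality holds when maximizers are unique.

## 3 Nash Scalarizations

The Nash scalarization is
$$s^{\rm N}_\lambda(y)=\sum_i\lambda_i\ln y_i,\qquad\lambda\sim\operatorname{Unif}(\Delta),$$
with value $-\infty$ unless $y>0$. It is smooth, strictly concave and unit-free. Since it is strictly increasing, it has the same maximizers on $\mathcal Y$ as on $D$. On a convex problem the maximizer $Y(\lambda)$ is unique.

On $S$ we have $Y(\lambda)=\lambda$, so the maximizer is uniform on the frontier. On other convex problems it may be far from uniform and may have atoms. Nevertheless, it covers every point at least as well as in the flat case.

**Theorem 4** (Domination Inequality). *For every convex problem, every $y^\star\in D$ and every $\alpha\in[0,1]$,*
$$\Pr\bigl[Y(\lambda)\ge\alpha y^\star\bigr]\ge(1-\alpha)^{k-1}.$$
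*Equality holds if the problem is flat and $y^\star$ is Pareto-optimal.*

For comparison, a uniform point of $D$ achieves $(1-\alpha)^k$, because $\alpha y^\star+(1-\alpha)D\subseteq D$. Theorem 4 obtains the sharp exponent from one concave maximization whose objective is drawn without looking at $D$.

The proof compares the Nash maximizers for two reference points, $0$ and $\alpha y^\star$. It parametrizes weights as products of a frontier point and its normal. This is Lozanovskii's factorization [14], which also underlies entropy splitting [4]. Our main step is a monotonicity property of its Jacobian. The flat case is the shrunken-simplex calculation familiar from universal portfolios [2].

**Theorem 5** (Exact Worst-Case Regret). *On every convex problem and for every $T\ge1$, the maximizers of $T$ independent Nash scalarizations satisfy*
$$\mathbb E\operatorname{Reg}(\mathbf Y_T)\le R_k(T)\le k\,\Gamma(1+1/n)\,T^{-1/n}.$$
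*The first inequality is an equality if and only if the problem is flat.*

Theorem 4 also gives a guarantee for all points simultaneously. By the $\varepsilon$-net theorem [10], $C\gamma^{-1}(k\ln(2/\gamma)+\ln(1/\delta))$ independent samples hit every set of mass at least $\gamma$ in a class of VC dimension $k$, with probability $1-\delta$. Translates of the orthant form such a class. Hence
$$T=O\bigl(\epsilon^{-(k-1)}(k^2\ln(2/\epsilon)+\ln(1/\delta))\bigr)$$
maximizers dominate all of $(1-\epsilon)D$ with probability $1-\delta$, whatever the ranges.

Raising all objectives to a common power does not change the Nash maximizer, so the same algorithm handles some non-convex frontiers. Call a problem *$q$-convex* if $\{(x_1^q,\dots,x_k^q):x\in D\}$ is convex.

**Corollary 6.** *On a $q$-convex problem with $q>0$, Nash scalarizations satisfy*
$$\mathbb E\operatorname{Reg}(\mathbf Y_T)\le\int_0^1kr^{n}\bigl(1-(1-r^q)^n\bigr)^T\,dr,$$
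*with equality for $D=\{x\ge0:\sum_ix_i^q\le1\}$. For $q\le1$, the right side is at most $(k/q)\,\Gamma(1+1/n)\,T^{-1/n}$.*

### 3.1 Lower Bounds and Optimality

Full knowledge of the frontier improves the worst case very little. The next result sharpens the packing bound of [18] to one with nearly exact constants. For $k=2$, part (a) is the known optimum $1/(T+1)$ of equally spaced points on a linear frontier [1].

**Theorem 7** (Regret Lower Bound). *Let $\mathcal Y=S$.*

*(a) Every set of $T$ points has relative regret at least $\underline R_k(T):=1-(1+\tau)^{-n}$.*

*(b) For all $T$, we have $\underline R_k(T)\ge(1-2/k)R_k(T)$. Also $\underline R_2(T)\ge R_2(T)/2$.*

*(c) If the points are i.i.d. from any distribution, which may depend on $T$, their expected relative regret is at least $(1-o(1))\,k\,\Gamma(1+1/n)\,T^{-1/n}$ as $T\to\infty$.*

The usual remedy for unknown units is to compute the ranges first and rescale them to $1$. This does not make the hypervolume scalarization optimal.

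**Theorem 8** (Suboptimality of Classical Scalarizations). *Let $T$ positive weight vectors be drawn from any joint distribution, fixed before the problem is seen.*

*(a) For the linear, Chebyshev and hypervolume scalarizations, the supremum of $\mathbb E\operatorname{Reg}(\mathbf Y_T)$ over flat problems is $1$.*

*(b) For the Chebyshev and hypervolume scalarizations, with any tie-breaking, some convex problem with $m_1=\dots=m_k=1$ has*
$$\mathbb E\operatorname{Reg}(\mathbf Y_T)\ge c\min\{1,\ k\ln k\cdot T^{-1/n}\}.$$
*Suitable i.i.d. weights match this bound, up to an absolute constant, on all such problems.*

To reach a small relative regret $\epsilon$, Nash scalarizations therefore need at most $\lceil(k/\epsilon)^{k-1}\rceil$ optimizations. Hypervolume scalarizations normalized by the ranges need $(ck\ln k/\epsilon)^{k-1}$. Our constant $c$ is small, so this separation concerns large $k$.

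## 4 Rounded Nash Scalarizations

Nash scalarizations fail on general frontiers. For $\mathcal Y=\{(1,5),(2,2),(5,1)\}$, no weight selects $(2,2)$, because one of the other points always has weighted product at least $\sqrt5$. Sharp corners in the level sets would reach this point, but the location of a corner defines a scale. We therefore put corners at all scales.

Draw the following independently:

- $\lambda\sim\operatorname{Unif}(\Delta)$;
- an integer $L\ge1$ with $\Pr[L=\ell]=1/(\ell(\ell+1))$;
- $U_1,\dots,U_k$ uniform on $[0,1)$.

Let $G_i=\{e^{L(j+U_i)}:j\in\mathbb Z\}$, and let $\lceil t\rceil_i$ be the least element of $G_i$ that is at least $t$. The **rounded Nash scalarization** is
$$s^{\rm RN}(y)=\sum_i\lambda_iu_i(y_i),\qquad u_i(y_i)=\int_1^{y_i}\frac{dt}{\lceil t\rceil_i},$$
again with value $-\infty$ unless $y>0$.

Without rounding, $u_i$ is the logarithm. With rounding, it is piecewise linear, concave and strictly increasing, and it tends to $-\infty$ at $0$. Replacing $y_i$ by $w_iy_i$ replaces $G_i$ by $G_i/w_i$ and adds a constant. Given $L$, these two grids have the same distribution, so $s^{\rm RN}$ is unit-free.

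**Theorem 9** (Regret on Arbitrary Frontiers). *For every problem and any tie-breaking, the maximizers of $T$ independent rounded Nash scalarizations satisfy*
$$\mathcal{HV}(\mathcal Y)-\mathbb E\,\mathcal{HV}(\mathbf Y_T)\le Ck^3\,m_1\cdots m_k\;T^{-1/(k-1)}.$$

By Theorem 7(a), the dependence on $T$ and on the ranges is optimal. We do not claim that the factor $k^3$ is.

Randomly shifted geometric grids are a standard device in online algorithms. Here, for large $L$, their corners imitate the constraints of the $\varepsilon$-constraint method [7]. The required $L$ is logarithmic in a bound on the local trade-offs, in the spirit of proper efficiency [6]. A single worst-case bound would cost logarithmic factors in $T$. We remove them with a maximal inequality, which shows that extreme trade-offs affect little volume.

Choosing between $s^{\rm N}$ and $s^{\rm RN}$ by a fair coin retains at least half of each $\pi(x)$. This single unit-free distribution satisfies the $T^{-1/n}$ bounds of both Theorem 5 and Theorem 9, each multiplied by $2^{1/n}$.

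## 5 Multiobjective Stochastic Linear Bandits

Linear bandits with a convex action set in $\mathbb R^d$ are convex problems, so Theorem 5 applies to a pessimistic estimate of the objectives. Appendix A gives the setup and the algorithm. Let $\sigma_i$ be the noise level of objective $i$. Then $\|\sigma\|_D$ is a noise-to-signal ratio that does not depend on units.

**Corollary 10.** *After $T$ rounds, ExploreNash has*
$$\mathbb E\operatorname{Reg}(\mathbf Y_T)=O\left(k\|\sigma\|_D\sqrt{\frac{d(d+\ln(kT))}{T}}+k\,T^{-\frac1{k-1}}\right).$$

In the setting of [18], $\sigma=\mathbf 1$ and all objectives lie in $[B_l,B_u]$, so $\|\sigma\|_D\le1/B_l$. Our bound needs only one action whose objectives all exceed $B_l$, and it does not involve $B_u$.

## 6 Examples

We report no experiments, but our results give explicit guarantees for three settings considered in [18].

**Anti-Correlated Objectives.** Linear objectives on the unit ball form a convex problem, however uneven the curvature of the frontier. For two objectives, Nash scalarizations have expected relative regret at most $R_2(T)=2/(T+2)$.

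**The Sphere.** On the lower-bound instance of [18], the expected regret is exactly the integral in Corollary 6 with $q=2$.

**The Concave Benchmark.** Linear scalarizations have constant regret on the frontier $y_3=e^{-y_1-y_2}$ over $[0,1]^2$. Taking cube roots turns it into the graph of $e^{-g}$, where $g(u,v)=(u^3+v^3)/3$. This function is concave, since $\nabla g^\top(\nabla^2g)^{-1}\nabla g=(u^3+v^3)/2\le1$ in the open square. The problem is thus $\tfrac13$-convex, and Nash scalarizations have expected relative regret below $8/\sqrt T$.

## A Linear Bandit Setup and Algorithm

The action set $\mathcal A$ is a compact convex subset of the unit ball in $\mathbb R^d$. Playing $a$ returns $\Theta^\star a$ plus noise. The noise is independent across rounds, and its $i$th coordinate is centered and $\sigma_i$-sub-Gaussian with $\sigma_i$ known. For a reference point $z$, let $F(a)=\Theta^\star a-z$ and $\mathcal Y=F(\mathcal A)$. The set $\mathbf Y_T$ consists of the values of $F$ at the played actions.

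As in [18], we are given $\mathcal E\subset\mathcal A$ of cardinality $e_0=O(d)$ with $\sum_{e\in\mathcal E}ee^\top\succeq I/2$. Let $T\ge2e_0$ be even.

**Algorithm 1: ExploreNash.**

1. Play each action of $\mathcal E$ exactly $N=\lfloor T/(2e_0)\rfloor$ times, and compute the least-squares estimate $\widehat\Theta$.
2. Set $\beta=4\sigma\sqrt{\ln(5^dkT)/N}$ and $\widehat F(a)=\widehat\Theta a-z-\beta$.
3. In each remaining round, draw $\lambda\sim\operatorname{Unif}(\Delta)$ and play a maximizer of $s^{\rm N}_\lambda(\widehat F(a))$.

## B Missing Proofs

### B.1 Proofs for Nash Scalarizations

**Proof of Theorem 4.** Put $x=\alpha y^\star$. Scaling $\lambda$ does not change the maximizer, so we may take the $\lambda_i$ to be independent standard exponentials.

We first replace $D$ by a convex body $K$ that contains $D$ in its interior and whose support function $h$ is $C^2$ away from $0$. The unique maximizer of $\langle p,\cdot\rangle$ on $K$ is $y(p)=\nabla h(p)$. The Hessian $H=\nabla^2h(p)$ is positive semidefinite, and homogeneity gives $Hp=0$.

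*Change of variables.* For $u\in\{0,x\}$, define an open cone and a map on it by
$$\Omega_u=\{p>0:\ y(p)>u\},\qquad\Phi_u(p)=p\circ(y(p)-u).$$
For each $\mu>0$, the function $\sum_i\mu_i\ln(y_i-u_i)$ has a unique maximizer on $K\cap\{y>u\}$. By the first-order condition, a point $y>u$ is this maximizer exactly when $y=y(p)$ for $p=\mu/(y-u)$. Hence $\Phi_u$ is a $C^1$ bijection from $\Omega_u$ onto $(0,\infty)^k$, and the weight $\Phi_u(p)$ has maximizer $y(p)$.

Its Jacobian determinant is
$$J_u(p)=\Bigl(\prod_ip_i\Bigr)\det M_u,\qquad M_u=\operatorname{diag}\Bigl(\frac{y(p)-u}{p}\Bigr)+H\succ0.$$
The coordinates of $\Phi_u(p)$ sum to
$$g_u(p)=h(p)-\langle p,u\rangle=p^\top M_up.$$
The functions $J_u$ and $g_u$ are homogeneous of degrees $0$ and $1$. Since $x\ge0$, we have $\Omega_x\subseteq\Omega_0$.

Let $Y^K$ be the Nash maximizer on $K$ for the reference point $0$, and let $\Sigma$ be the set of unit vectors in $\Omega_x$. Changing variables by $\Phi_0$ and by $\Phi_x$, and then integrating radially, gives
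$$\Pr[Y^K>x]=\int_{\Omega_x}e^{-g_0}J_0\,dp=n!\int_\Sigma\frac{J_0}{g_0^k},\qquad 1=\int_{\Omega_x}e^{-g_x}J_x\,dp=n!\int_\Sigma\frac{J_x}{g_x^k}.\tag{2}$$

*Comparison.* On $\Omega_x$ we have $M_0-M_x=\operatorname{diag}(x/p)\succeq0$. All eigenvalues of $M_x^{-1/2}M_0M_x^{-1/2}$ are therefore at least $1$. Their product is at least the largest of them, so
$$\frac{J_0}{J_x}=\frac{\det M_0}{\det M_x}\ge\frac{p^\top M_0p}{p^\top M_xp}=\frac{g_0}{g_x}.$$
Also $\langle p,x\rangle\le\alpha h(p)$, so $g_x\ge(1-\alpha)g_0$. Together these give
$$\frac{J_0}{g_0^k}\ge\Bigl(\frac{g_x}{g_0}\Bigr)^{n}\frac{J_x}{g_x^k}\ge(1-\alpha)^n\frac{J_x}{g_x^k}.$$
By (2), $\Pr[Y^K>x]\ge(1-\alpha)^n$.

*Removing smoothness.* Convex bodies with smooth support functions are dense in the Hausdorff metric [19, §3.4]. Adding small balls gives bodies $K_t\to D$ of the kind used above.

Fix $\lambda>0$. Every limit point of $Y^{K_t}(\lambda)$ lies in $D$. Since $D\subset K_t$, its weighted product is at least the maximum over $D$. Uniqueness then gives $Y^{K_t}(\lambda)\to Y(\lambda)$. The set $\{y\ge x\}$ is closed, so the reverse Fatou lemma yields
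$$\Pr[Y\ge x]\ge\limsup_t\Pr[Y^{K_t}\ge x]\ge(1-\alpha)^n.$$

Finally, on $S$ the maximizer is uniform on $\Delta$, and $\{y\in\Delta:y\ge x\}=x+(1-\sum_ix_i)\Delta$. This proves the equality statement. ∎

**Proof of Theorem 5.** For $x$ uniform on $D$, the variable $\|x\|_D$ has density $kr^n$ on $[0,1]$. Theorem 4 gives $\pi(x)\ge(1-\|x\|_D)^n$, with equality on flat problems. Thus (1) gives the bound $R_k(T)$, with equality on flat problems. Moreover,
$$R_k(T)=\int_0^1k(1-u)^n(1-u^n)^T\,du\le k\int_0^\infty e^{-Tu^n}\,du=k\,\Gamma(1+1/n)\,\tau.\tag{3}$$

Conversely, suppose the expected regret equals $R_k(T)$. Then $\pi(x)=(1-\|x\|_D)^n$ almost everywhere on $D$. The left side is monotone and the right side is continuous, so the identity holds throughout the interior of $D$. Since $Y>0$, letting all but one coordinate decrease to $0$ extends it to the points $te_i$ for small $t>0$.

First-order optimality says that $\sum_j\lambda_jy_j/Y_j\le1$ for all $y\in D$. Taking $y=m_ie_i$ gives $Y_i\ge\lambda_im_i$. Hence, for fixed $u>0$, any two of the events $\{Y_i<tu_i\}$ intersect with probability $O(t^2)$. By the Bonferroni inequalities,
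$$1-\pi(tu)=\sum_i\bigl(1-\pi(tu_ie_i)\bigr)+O(t^2).$$
Comparing first-order terms gives $\|u\|_D=\sum_iu_i/m_i$, so the problem is flat. ∎

**Proof of Corollary 6.** Theorem 4, applied to the $q$th powers of the objectives, gives $\pi(x)\ge(1-\|x\|_D^q)^n$. Equality holds when the transformed problem is flat. Now apply (1). For $q\le1$, use $1-r^q\ge q(1-r)$ and integrate as in (3). ∎

### B.2 Proofs of Lower Bounds

**Proof of Theorem 7.** (a) Let $y\in S$. If $x\in r\Delta$ and $x\le y$, then $y-x\in(\sum_iy_i-r)\Delta$. So $y$ dominates at most a fraction $((1-r)/r)^n$ of the slice $r\Delta$. Consequently,
$$\operatorname{Reg}(\mathbf Y_T)\ge\int_{1/(1+\tau)}^1k\bigl(r^n-T(1-r)^n\bigr)\,dr=1-\frac{1+T\tau^k}{(1+\tau)^k}=\underline R_k(T).$$

(b) The function $(1-u^n)^T$ on $[0,1]$ takes values in $[0,1]$ and has integral at most $\tau$. Since $k(1-u)^n$ is decreasing, the first expression in (3) is at most $\int_0^\tau k(1-u)^n\,du=1-(1-\tau)^k$. Therefore
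$$(1+\tau)^n\bigl(R_k(T)-\underline R_k(T)\bigr)\le1-(1-\tau)(1-\tau^2)^n\le\tau+n\tau^2.$$
On the other hand,
$$(1+\tau)^n\underline R_k(T)\ge n\tau+\binom n2\tau^2\ge\frac{k-2}2(\tau+n\tau^2).$$
Combining the two proves the claim for $k\ge3$. For $k=2$, we have $R_2(T)=2/(T+2)$ and $\underline R_2(T)=1/(T+1)$.

(c) By the argument for (a), the probability that one sample dominates $x$ has average at most $((1-r)/r)^n$ over $x\in r\Delta$. Apply Jensen's inequality on each slice with $r\ge1/2$, and substitute $u=(1-r)/r$. The expected regret is at least
$$k\int_0^1(1-u^n)^T(1+u)^{-k-1}\,du.$$
After rescaling $u$ by $\tau$, dominated convergence shows that this is $(1-o(1))\,k\,\Gamma(1+1/n)\,\tau$. ∎

**Proof of Theorem 8.** Inverting the weights exchanges the Chebyshev and hypervolume scalarizations, so we need not treat the former separately.

(a) Take $\mathcal Y=\{y\ge0:y_1/M+y_2+\dots+y_k\le1\}$, which has volume $M/k!$. The hypervolume maximizer is $t\lambda$ with $t\le1/\lambda_2$, so the volume it dominates stays bounded as $M\to\infty$. The linear maximizer is eventually $Me_1$, which dominates no volume. For every choice of weights, the relative regret thus tends to $1$. Bounded convergence proves the claim.

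(b) *Lower bound.* For bounded $k$, the claim follows from $\underline R_k(T)\ge\tau/2$. So let $k$ exceed a large absolute constant. It suffices to exhibit a random problem on which every fixed list of weights has the stated expected regret.

Put $W=\frac12\ln k$ and $\epsilon=\min\{1/k,\ e^{-6}W\tau\}$. Let $p_i=e^{-V_i}$ with the $V_i$ independent and uniform on $[0,W]$, and take
$$\mathcal Y=\{y\in[0,1]^k:\langle p,y\rangle\le1\}.$$
This problem is convex and all its ranges are $1$. In the coordinates $p\circ y$ it becomes $S_p=\{x\in S:x\le p\}$. A weight $\lambda$ becomes the direction $\theta=p\circ\lambda/\langle p,\lambda\rangle\in\Delta$.

Define
$$Q=\Bigl\{r\mu:\ 1-\epsilon\le r\le1,\ \ \mu\in\Delta,\ \ \max_i\mu_i<\frac1{2\sqrt k},\ \ \prod_i\mu_i\ge(e^4k)^{-k}\Bigr\}.$$
Since $p_i\ge k^{-1/2}$, we have $Q\subseteq S_p$ for every $p$.

For uniform $\mu$, the condition on the maximum fails with probability at most $k(1-1/(2\sqrt k))^n\le1/4$. The variable $-\sum_i\ln(k\mu_i)$ is nonnegative and has mean $k(\sum_{j<k}1/j-\ln k)\le k$. By Markov's inequality, the product condition also fails with probability at most $1/4$. Thus
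$$\frac{|Q|}{|S_p|}\ge\frac{|Q|}{|S|}\ge\frac{1-(1-\epsilon)^k}2\ge\frac{k\epsilon}4.$$

Suppose a maximizer $Y$ dominates $x\in Q$. Then $Y\le x+\epsilon\mathbf 1<p$. Every maximizer dominates the last point $t\theta$ of the ray through $\theta$ in $S_p$. Hence $t\theta<p$, which forces $t=1$ and $Y=\theta$. In particular, $\theta\ge x$.

Given $V_k$, the $n$ variables $\ln(\theta_i/\theta_k)$ are independent and uniform on intervals of length $W$. The map from $(\theta_1,\dots,\theta_n)$ to these variables has Jacobian $1/\prod_{i=1}^k\theta_i$. The set $\{\theta\in\Delta:\theta\ge x\}$ has volume at most $\epsilon^n/n!$ in the first $n$ coordinates. Using $r^k\ge1/4$ and $n!\ge k^ne^{-k}$, we obtain
$$\Pr[\theta\ge x]\le\frac{\epsilon^n}{n!\,W^n\prod_ix_i}\le4ke^{5k}\Bigl(\frac\epsilon W\Bigr)^n\le\frac12\Bigl(\frac{e^6\epsilon}W\Bigr)^n\le\frac1{2T}.$$
By a union bound, each $x\in Q$ is missed with probability at least $1/2$. The expected relative regret is therefore at least $k\epsilon/8$.

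*Upper bound.* Draw the $\lambda_i$ independently with density $1/((t+1/k)\ln(k+1))$ on $[0,1]$. A convex problem with unit ranges satisfies $S\subseteq D\subseteq[0,1]^k$.

Let $x=(1-\epsilon)y$ with $\|y\|_D=1$ and $0<\epsilon<1$. Then $\sum_iy_i\ge1$, so we may assume $y_k\ge1/k$. The point
$$v=x+\frac\epsilon2\Bigl(y+\frac{\mathbf 1}k\Bigr)$$
is a convex combination of $y$ and $\mathbf 1/k$. Hence $v\in D$, $v_k\ge1/k$ and $v_i\le y_i+1/k$.

With probability at least $\ln(4/3)/\ln(k+1)$, we have $\lambda_k=tv_k$ for some $t\in[1/2,1]$. Given $t$, each other $\lambda_i$ lies in $[tx_i,tv_i]$ with probability at least $\epsilon/(8\ln(k+1))$. When all these events occur, $x\le\lambda/t\le v$. Then $\lambda/t\in D$, so every maximizer dominates $\lambda/t$ and hence $x$.

Thus $\pi(x)\ge(\epsilon/(C\ln k))^n$. Integrating as in (3) bounds the regret by $Ck\tau\ln k$. ∎

### B.3 Proofs for Rounded Nash Scalarizations

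Since $s^{\rm RN}$ is unit-free, we may assume that all $m_i=1$. Fix $\epsilon>0$. For $v\in D$ with $v\ge2\epsilon\mathbf 1$, let $A(v)$ be the least $A\in\{16,32,64,\dots\}$ such that:

1. $v\ge\mathbf 1/A$;
2. for every $\delta\ge\epsilon$, each $y\in D$ with $y\ge v-\delta\mathbf 1$ satisfies $y\le v+A\delta\mathbf 1$.

Both conditions hold once $A\ge1/\epsilon$. Call such a point $v$ *good* if $v+\epsilon\sqrt{A(v)}\,e_j\in D$ for some $j$, and *bad* otherwise.

**Lemma 11.** *If $v$ is good, then $\pi(v-2\epsilon\mathbf 1)\ge(\epsilon/(Ck))^n$.*

**Proof.** Let $A=A(v)$, take $j$ as in the definition, and fix $l\ne j$. Set $\Lambda=\lceil3\ln(24kA^2)\rceil$ and $\eta=e^{-\Lambda/3}\le1/(24kA^2)$. Consider the event that:

- $L=\Lambda$ and $\min_i\lambda_i\ge1/(2k)$;
- $G_j$ contains a point $\xi_j\in[v_j,v_j+\epsilon\sqrt A]$;
- $G_i$ contains a point $\xi_i\in[v_i-\epsilon,v_i]$ for each $i\notin\{j,l\}$;
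- $G_l$ contains a point $N\in[\eta^{-1},\eta^{-2}]$.

The condition on $\lambda$ has probability $2^{-n}$. Given $L=\Lambda$, a grid meets an interval $I\subset(0,1]$ with probability at least $|I|/\Lambda$, and the last condition has probability $1/3$.

Since $\ln A\le(2n+4)A^{1/(2n+4)}$, we have $\Lambda+1\le C_1kA^{1/(2n+4)}$ for an absolute constant $C_1$. The event therefore has probability at least
$$\frac{\epsilon^n\sqrt A}{3\cdot2^n(\Lambda+1)^{n+2}}\ge\frac{\epsilon^n}{3\cdot2^n(C_1k)^{n+2}}\ge\Bigl(\frac\epsilon{Ck}\Bigr)^n,$$
where the last step uses $k\le2^n$.

On this event, put $\xi_l=v_l$. Then $\xi\in D$ and $1/(2A)\le\xi_i\le1$ for all $i$. Let $Y$ be any maximizer, and write
$$a_i=(\xi_i-Y_i)_+,\qquad a=\max_ia_i,\qquad b=\max_i(Y_i-\xi_i)_+.$$

For $i\ne l$, the left slope of $u_i$ at $\xi_i$ is $1/\xi_i\ge1$, and the right slope is $\eta^3/\xi_i\le2A\eta^3$. The point of $G_l$ preceding $N$ is $N\eta^3\le\eta<v_l$, so $u_l$ has slope $1/N\in[\eta^2,\eta]$ at $\xi_l$. By concavity,
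$$0\le s^{\rm RN}(Y)-s^{\rm RN}(\xi)\le-\sum_{i\ne l}\lambda_ia_i+2A\eta^3b+\lambda_l\frac{Y_l-\xi_l}N.$$

The last term is at most $\eta b$, so $a_i\le2k(2A\eta^3+\eta)b$ for $i\ne l$. If $a_l>0$, the last term is at most $-\eta^2a_l/(2k)$, so $a_l\le4kA\eta b$. In all cases, $a\le6kA\eta b$.

Now $Y\ge v-(\epsilon+a)\mathbf 1$, so condition 2 gives $b\le\epsilon+A(\epsilon+a)\le2A(\epsilon+a)$. Therefore
$$a\le12kA^2\eta(\epsilon+a)\le(\epsilon+a)/2.$$
It follows that $a\le\epsilon$ and $Y\ge v-2\epsilon\mathbf 1$. ∎

**Lemma 12.** *The good points have volume at least $|D|-Ck^2\epsilon$.*

**Proof.** The points of $D$ with a coordinate below $2\epsilon$ have volume at most $2k\epsilon$. It remains to bound the volume of the bad points.

For $w\in\mathbb R^n$, let $f_j(w)=\max\{y_j:y\in D,\ y_{-j}\ge w\}$, with value $0$ if the set is empty. Here $y_{-j}$ omits coordinate $j$. Each $f_j$ is nonincreasing and takes values in $[0,1]$. A bad point with $A(v)=A$ satisfies
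$$f_j(v_{-j})-\epsilon\sqrt A<v_j\le f_j(v_{-j})\qquad\text{for every }j.\tag{4}$$
In particular, the bad points with $A=16$ have volume at most $4\epsilon$. If $A\ge32$, one of the two conditions fails for $A/2$.

*Condition 1 fails.* Then $v_i<2/A$ for some $i$. Using (4) with an index $j\ne i$, these points have volume at most $2k\epsilon/\sqrt A$.

*Condition 2 fails.* Then for some $j$ and $\delta\ge\epsilon$, the point $w=v_{-j}$ has $f_j(w-\delta\mathbf 1)>v_j+A\delta/2$. By (4) and $\sqrt A\le A/4$,
$$f_j(w-\delta\mathbf 1)-f_j(w)>A\delta/4.\tag{5}$$

Along a line $w_0+t\mathbf 1$, the function $f_j$ is monotone with total variation at most $1$. Any disjoint family of intervals $[t-\delta,t]$ satisfying (5) thus has total length at most $4/A$. By the Vitali covering lemma, the set of $t$ for which (5) holds with some $\delta$ has measure at most $20/A$.

The cube $[0,1]^n$ is covered by such lines starting from its $n$ lower faces, and each of these parametrizations has Jacobian $1$. So the points $w\in[0,1]^n$ satisfying (5) have volume at most $20n/A$. By (4), and summing over $j$, the corresponding points $v$ have volume at most $20kn\epsilon/\sqrt A$.

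Summing both bounds over $A=32,64,\dots$ gives $Ck^2\epsilon$. ∎

**Proof of Theorem 9.** Translation by $-2\epsilon\mathbf 1$ maps the good points into $D$ and preserves volume. Since $\epsilon>0$ was arbitrary, Lemmas 11 and 12 give
$$|\{x\in D:\pi(x)<t\}|\le Ck^3t^{1/n}\qquad\text{for all }t>0.$$
By (1), the expected missed volume is at most
$$\int_De^{-T\pi(x)}\,dx=\int_0^\infty e^{-u}\,|\{x\in D:\pi(x)<u/T\}|\,du\le Ck^3\tau.$$
Restoring the units multiplies volumes by $m_1\cdots m_k$. ∎

### B.4 Proof for Linear Bandits

**Proof of Corollary 10.** The design matrix is at least $NI/2$. For each unit vector $w$, the error $\langle w,\widehat\Theta_i-\Theta_i^\star\rangle$ is therefore $\sigma_i\sqrt{2/N}$-sub-Gaussian. Take a union bound over the $k$ rows and a $1/2$-net of the sphere with at most $5^d$ points. With probability at least $1-1/T$, we get $\|\widehat\Theta_i-\Theta_i^\star\|_2\le\beta_i$ for all $i$, and hence $F-2\beta\le\widehat F\le F$ on $\mathcal A$.

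Let $\rho=2\|\beta\|_D$. We may assume $\rho<1$, since the bound is otherwise trivial. By convexity, $(1-\rho)D+2\beta\subseteq D$. On the event above, the region dominated by $\widehat F(\mathcal A)$ is thus convex and contains $(1-\rho)D$.

Apply Theorem 5 to this region, conditionally on step 1. Since $\widehat F\le F$, the actions of step 3 have expected true hypervolume at least $(1-R_k(T/2))(1-\rho)^k|D|$. Therefore
$$\mathbb E\operatorname{Reg}(\mathbf Y_T)\le\frac1T+k\rho+R_k(T/2).$$
Substituting $N=\Omega(T/d)$ and using (3) completes the proof. ∎
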